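# Fire Sales with Many Illiquid Assets — Approximating the Extremal Equilibria in Polynomial Time under Piecewise Linear Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Liu and Yao showed that a partition algorithm finds the maximal equilibrium of a system of $n$ banks and one illiquid asset in at most $n$ rounds. Each round, however, is the limit of an infinite iteration, which can be exponentially slow. We give a deterministic algorithm that runs in time polynomial in the input length and $\log(1/\varepsilon)$, for any number of illiquid assets and with no uniqueness condition. Its output satisfies the banks' equations exactly, clears the market within $\varepsilon$, and dominates every equilibrium. Banks sell fixed baskets of assets in a fixed order. Each inverse demand curve may be any nonincreasing piecewise linear function of a nonnegative combination of sales. Exponential and hyperbolic curves are also allowed for an asset that is sold on its own and priced by its own sales. The default set found is exact unless a cash transfer of order $\varepsilon$ would change it. For a fixed number of assets with left-continuous piecewise linear demand, we always find it in polynomial time. For an unbounded number, doing so is at least as hard as the square-root-sum problem. When prices have a positive floor, we also approximate the minimal equilibrium, with a further polynomial dependence on the bit length of that floor.

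**Keywords:** Systemic risk, fire sales, financial network, Newton's method, Tarski fixed point

## 1 Introduction

A bank that cannot meet its debts passes losses to its creditors. If it sells illiquid assets to raise cash, it also lowers their prices for everyone else. Lower prices force larger sales, so one set of balance sheets can support several equilibria. The maximal equilibrium identifies the defaults that cannot be avoided, and the minimal one identifies all the defaults that can occur.

Chen, Liu and Yao [6] study this interaction for one illiquid asset. Their main theorem (Theorem 8 of the July 2014 version) states that a partition algorithm finds the default set of the maximal equilibrium in at most $n$ rounds. Every round needs the greatest solution of a nonlinear system, which is obtained as the limit of a fixed-point iteration. The theorem therefore counts rounds but gives no running time. Example 5 below shows that, even with one bank and linear demand, the iteration can need exponentially many steps to detect a default.

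A generic equation solver does not repair this, because it may pass the maximal equilibrium and converge to a lower one. With many assets, we need long steps in a high-dimensional price space, together with a proof that no equilibrium has been passed.

### 1.1 Contribution of the Current Paper

We allow $m$ illiquid assets, and each bank sells a list of baskets in a fixed order. This includes proportional liquidation and liquidation in a pecking order. Demand curves satisfy Assumption 1. They are piecewise linear, with jumps and cross-impact permitted, or they belong to a family containing the exponential curve of [6] when the asset is sold on its own and priced by its own sales. The results are as follows.

1. **The maximal equilibrium (Theorem 10).** In time polynomial in the input length and $\log(1/\varepsilon)$, we compute prices that dominate every equilibrium and clear the market within $\varepsilon$. The number of assets is part of the input.

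2. **The default set (Proposition 4 and Theorem 11).** The computed repayments lie between the maximal repayments of the given system and those of a system in which each bank has $\varepsilon\Gamma$ more cash. Here $\Gamma$ is the largest illiquid holding of a bank. Hence the default set is exact except for a set of common cash shocks of measure at most $n\varepsilon\Gamma$. For fixed $m$ and left-continuous piecewise linear demand, it is found in polynomial time without exception.

3. **A limit on exactness (Proposition 12).** For unbounded $m$, finding the exact default set is at least as hard as the square-root-sum problem, even for linear demand.

4. **The minimal equilibrium (Theorem 14).** If prices are bounded below by $2\pi>0$, the analogue of the first result holds from below, in time also polynomial in the bit length of $\pi$.

The method rests on a concavity property of the price map. Between changes in the status of a bank, a basket or a demand curve, a suitable form of the map is concave along ordered directions, although it need not be concave in other directions. This makes Newton steps safe. We then show that each step either halves a weighted error or doubles one of $m$ amplification factors. If a factor becomes very large, one step forces a change of status.

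### 1.2 Related Literature

The network model is due to Eisenberg and Noe [8], and Cifuentes, Ferrucci and Shin [7] added fire sales. Amini, Filipović and Minca [1] prove uniqueness when the sale revenue $sQ(s)$ is strictly increasing. Rogers and Veraart [13] treat bankruptcy costs, which Weber and Weske [15] combine with fire sales and cross-holdings.

The closest work is Feinstein [11], who extends the default-set algorithm to many assets and to general monotone demand and liquidation functions. As he notes, its inner fixed-point problem need not converge in finite time. Bertschinger et al. [3] prove convergence of best-response dynamics to the maximal equilibrium in a related game. We know of no earlier polynomial bound for the fire-sale clearing problem with an unbounded number of assets.

Besting, Hoefer and Huth [4] compute minimal and maximal clearing states in polynomial time for piecewise linear payment rules, without fire sales. Our division into phases, and our use of an unstable direction to leave a phase, parallel their method. Their equations are linear within a phase, whereas ours remain nonlinear.

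Monotone Newton iterations for order-convex maps are classical [12]. For monotone polynomial systems, Newton's method was developed by Etessami and Yannakakis [10], Esparza, Kiefer and Luttenberger [9], and, with rounding, Stewart, Etessami and Yannakakis [14]. Those papers measure the distance to the extremal solution, for which exponentially many iterations may be needed [9]. We measure the residual while staying on the correct side of the solution, and obtain a polynomial bound. The use of square-root sums as a barrier for monotone fixed points follows [10].

### 1.3 Paper Organization

Section 2 sets up the model and the notion of accuracy. Sections 3 and 4 treat the maximal and the minimal equilibrium. Section 5 concludes, and the appendix contains the proofs.

## 2 The Model: Many Illiquid Assets

### 2.1 Notations

Vectors are rows. Inequalities between vectors or matrices, including strict ones, hold in every entry. The operations $\wedge$, $\vee$ and $(\cdot)^+$ act entrywise. We write $\mathbf 1$ for the all-ones vector, $u\cdot v$ for the inner product, and $|v|$ for the $L_1$ norm. In statements about running time, the data are rational numbers written in binary.

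### 2.2 Market-Clearing Equilibria

There are $n$ banks. Bank $i$ owes $L_{ij}\ge0$ to bank $j\neq i$ and $b_i>0$ to outside creditors. Put $\ell_i=b_i+\sum_jL_{ij}$ and $P=(L_{ij}/\ell_i)$. All row sums of $P$ are then below one, as in Section 3 of [6].

Bank $i$ has external income $\beta_i\ge0$, liquid securities $\bar y_i\ge0$, and an ordered list of nonzero baskets $h_{i1},h_{i2},\ldots\in\mathbb R^m_+$ of illiquid assets. Let $T$ be the total number of baskets, and put

$$\bar s_i=\sum_kh_{ik},\qquad \bar S=\sum_i\bar s_i,\qquad \Gamma=\max_i|\bar s_i|.$$

Given repayments $x$ and prices $q\ge0$, the value of a basket and the cash still needed when its turn comes are

$$w_{ik}=h_{ik}\cdot q,\qquad e_{ik}=\ell_i-\beta_i-\bar y_i-(xP)_i-\sum_{k'<k}w_{ik'}.$$

The bank sells liquid securities first, and then a fraction $\theta_{ik}$ of each basket:

$$y_i=\bar y_i\wedge[\ell_i-\beta_i-(xP)_i]^+,\qquad \theta_{ik}=1\wedge\frac{e_{ik}^+}{w_{ik}},\qquad s_i=\sum_k\theta_{ik}h_{ik}.\tag{1}$$

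Here $0/0=0$, and a positive number divided by zero is $\infty$. Write $S=\sum_is_i$. An *equilibrium* satisfies (1) and

$$x_i=\ell_i\wedge\big(\beta_i+y_i+(xP)_i+s_i\cdot q\big),\qquad i=1,\dots,n,\tag{2}$$

$$q_a=Q_a(c_a\cdot S),\qquad a=1,\dots,m.\tag{3}$$

The vector $c_a\in\mathbb R^m_+$ records which sales affect asset $a$. With $m=1$, $c_1=1$ and at most one basket per bank, these are equations (17)–(20) of [6].

**Assumption 1.** Each asset $a$ is of one of two types.

- *Type I.* The function $Q_a:[0,\infty)\to[0,1]$ is nonincreasing, and it is affine on each of finitely many intervals, called pieces, that partition $[0,\infty)$. It need not be continuous, convex or concave.
- *Type II.* We have $c_a\cdot S=S_a$, every basket containing $a$ contains no other asset, and $Q_a(z)=(1+\nu_a\gamma_az)^{-1/\nu_a}$ with $\gamma_a>0$ and $0\le\nu_a\le1$. The case $\nu_a=0$ means $Q_a(z)=e^{-\gamma_az}$.

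This assumption is in force throughout. On a piece consisting of one point, we take the affine formula to be constant. Let $K$ be the total number of pieces, and set

$$N=n+2T+K,\qquad M=2+\max_{a\text{ of type II}}\gamma_a\bar S_a,$$

where an empty maximum is zero.

By (1), the cash that bank $i$ raises is $[\ell_i-\beta_i-(xP)_i]^+\wedge(\bar y_i+\bar s_i\cdot q)$. Thus (2) is equivalent to the Eisenberg–Noe equation

$$x_i=\ell_i\wedge\big(\beta_i+\bar y_i+\bar s_i\cdot q+(xP)_i\big).\tag{4}$$

Its unique solution $x(q)$ can be computed exactly by solving at most $n$ linear systems [8]. From now on, $e_{ik}$, $\theta_{ik}$ and $S$ are evaluated at $(x(q),q)$. Define the default set and the price map by

$$\mathcal D(q)=\{i:x_i(q)<\ell_i\},\qquad \Phi_a(q)=Q_a(c_a\cdot S(q)).$$

Equilibria correspond to fixed points of $\Phi$.

**Lemma 2.** *The map $x(q)$ is continuous, nondecreasing and concave. The map $\Phi$ is nondecreasing and has a greatest fixed point $q^*$ and a least fixed point $q_*$. If $z\le\Phi(z)$ then $z\le q^*$, and if $z\ge\Phi(z)$ then $z\ge q_*$.*

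Write $x^*=x(q^*)$, $x_*=x(q_*)$ and $\mathcal D^*=\mathcal D(q^*)$. The set $\mathcal D^*$ and its complement form the optimal partition sought in [6].

### 2.3 Approximate Extremal Equilibria

Equilibrium prices are usually irrational, and they can jump when the data change slightly. We use the following notion of accuracy.

**Definition 3.** A price vector $q\ge0$ is *$\varepsilon$-maximal* if $q\ge q^*$ and $0\le q-\Phi(q)\le\varepsilon\mathbf1$. It is *$\varepsilon$-minimal* if $q\le q_*$ and $0\le\Phi(q)-q\le\varepsilon\mathbf1$.

The next result expresses this accuracy in terms of balance sheets.

**Proposition 4.** *Let $\beta^{\pm}=\beta\pm\varepsilon\Gamma\mathbf1$.*

*(i) If $q$ is $\varepsilon$-maximal, then*

$$x^*(\beta)\le x(q)\le x^*(\beta^+),\qquad q^*(\beta)\le q\le q^*(\beta^+)+\varepsilon\mathbf1.$$

*In particular, $\mathcal D^*(\beta^+)\subseteq\mathcal D(q)\subseteq\mathcal D^*(\beta)$.*

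*(ii) Consider the systems with incomes $\beta+t\mathbf1$, $t\ge0$. Outside a set of $t$ of measure at most $n\varepsilon\Gamma$, every $\varepsilon$-maximal price gives exactly the optimal partition.*

*(iii) If $q$ is $\varepsilon$-minimal and $\beta^-\ge0$, then $x_*(\beta^-)\le x(q)\le x_*(\beta)$ and $q_*(\beta^-)-\varepsilon\mathbf1\le q\le q_*(\beta)$.*

Fixed-point iteration does not reach this accuracy in polynomial time.

**Example 5.** Let $0<\tau\le1/8$. One bank has no cash, owes $b=1/4+\tau^2$, and holds one unit of an asset with $Q(z)=(1-z)^+$. Then $\Phi(q)=0$ for $q\le b$, and

$$q-\Phi(q)=\frac{(q-1/2)^2+\tau^2}{q}\qquad\text{for }q\ge b.$$

The only equilibrium is $q=0$, and the bank defaults.

On $[1/2-\tau,1/2]$, one application of $\Phi$ lowers the price by at most $6\tau^2$. The iterates from $1$ dominate those from $1/2$, so they stay at or above $1/2-\tau$ for $\lfloor1/(6\tau)\rfloor$ steps. During these steps the bank appears solvent, and no iterate is $\varepsilon$-maximal for $\varepsilon<\tau^2$. The inner iteration of [6] produces these same prices, each twice. For $\tau=2^{-k}$, the input has $O(k)$ bits and the iteration needs $\Omega(2^k)$ steps. □

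## 3 The Maximal Equilibrium

### 3.1 Concavity along Ordered Directions

We first isolate the property that the algorithm uses. Fix a floor $p$ with $0\le p<2\cdot\mathbf1$, and let $B(p)=\{q:p<q\le2\cdot\mathbf1\}$.

**Definition 6.** A map $F:B(p)\to\mathbb R^m$ is *$N$-regular* if it is nondecreasing, satisfies $F\ge p$, and has a nonincreasing counter $\kappa:B(p)\to\{0,\dots,N\}$ and matrices $J(q)\ge0$ with the following property. Whenever $q'\le q$ and $\kappa(q')=\kappa(q)$,

$$J(q)\le J(q'),\qquad (q-q')J(q)\le F(q)-F(q')\le(q-q')J(q').\tag{5}$$

No continuity is required where the counter changes.

At positive prices, call a basket *idle* if $e_{ik}\le0$, *active* if $0<e_{ik}<w_{ik}$, and *exhausted* if $e_{ik}\ge w_{ik}$. Number the pieces of each type I curve from left to right, starting at zero. The counter for our model is

$$\kappa(q)=|\mathcal D(q)|+\#\{\text{active}\}+2\,\#\{\text{exhausted}\}+\sum_{a\text{ of type I}}\big(\text{number of the piece containing }c_a\cdot S(q)\big).\tag{6}$$

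A type II curve is convex, so $\Phi$ itself may violate (5). For such an asset we write market clearing in terms of cash rather than units sold. Let $\varphi_a(z)=(1-z^{-\nu_a})/\nu_a$, with $\varphi_a=\ln$ when $\nu_a=0$. Define

$$F_a(q)=\begin{cases}\Phi_a(q),&a\text{ of type I},\\[2pt] q_a-\dfrac{q_a}{M}\big(\varphi_a(q_a)+\gamma_aS_a(q)\big),&a\text{ of type II}.\end{cases}\tag{7}$$

**Lemma 7.** *(i) The map (7) is $N$-regular on $B(0)$, with counter (6).*

*(ii) The numbers $q_a-F_a(q)$ and $q_a-\Phi_a(q)$ have the same sign. If they are nonnegative, then $q_a-\Phi_a(q)\le2M(q_a-F_a(q))$. If they are nonpositive, then $\Phi_a(q)-q_a\le(M/q_a)(F_a(q)-q_a)$.*

The following lemma certifies that no equilibrium has been passed.

**Lemma 8.** *Let $q(t)$, $0\le t\le1$, be a continuous path of prices. If $q(0)>q^*$ and $\Phi(q(t))<q(t)$ for all $t$, then $q(1)>q^*$. If $q(0)<q_*$ and $\Phi(q(t))>q(t)$ for all $t$, then $q(1)<q_*$.*

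### 3.2 Solution via a Descent Algorithm

Let $F$ be $N$-regular, with residual $r(q)=q-F(q)$. We want to reduce the residual to a tolerance $\delta\in(0,1]$ while keeping it strictly positive along the whole path. The Newton steps therefore aim at a small positive reserve $\rho$. Part of the reserve is spent whenever the counter changes.

The matrix $(I-J)^{-1}$ amplifies price shocks. For one type I asset at equilibrium, it is the liquidity amplifier of [6] up to a scalar factor. A linear program tests whether the amplification is moderate. If it is not, the same program supplies a direction along which prices can fall a long way at little cost to the residual.

Set

$$\eta=\frac{\delta}{8(N+1)},\qquad \Lambda=\Big\lceil\log_2\frac4\eta\Big\rceil,\qquad H=(m+2)\Lambda+1.$$

Let $\xi$ be the largest power of two with $H\xi\le\eta^2/8$, and put $\kappa=\infty$ outside $B(p)$.

> **Descent Algorithm**
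>
> - **Step 0.** Set $q=2\cdot\mathbf1$ and $\rho=\delta/2$.
> - **Step 1.** If $r(q)\le\delta\mathbf1$, return $q$.
> - **Step 2.** Maximize $|u|$ subject to $0\le u\le2\cdot\mathbf1$ and $u\le\eta\mathbf1+uJ(q)$. If some $u_a=2$, set $d=u$ (an *escape step*). Otherwise set $d=(r(q)-\rho\mathbf1)^+(I-J(q))^{-1}$ (a *Newton step*). Choose $\hat d\in(\xi/2)\mathbb Z^m$ with $d\le\hat d\le d+\xi\mathbf1$.
> - **Step 3.** If $\kappa(q-\hat d)=\kappa(q)$, replace $q$ by $q-\hat d$. Otherwise, find by bisection $0\le t_0<t_1\le1$ with $\kappa(q-t_0\hat d)=\kappa(q)<\kappa(q-t_1\hat d)$ and $(t_1-t_0)\hat d\le\eta\mathbf1$, and replace $(q,\rho)$ by $(q-t_1\hat d,\ \rho-3\eta)$. In either case, go to Step 1.

**Proposition 9.** *Suppose that $F$ is $N$-regular on $B(p)$ and $r(2\cdot\mathbf1)\ge\delta\mathbf1$.*

*(i) The algorithm is well defined and stops after at most $(N+1)H$ moves. The polygonal path through its iterates lies in $B(p)$, and $r>0$ along this path.*

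*(ii) Suppose also that $p$ is rational and that, at rational points, $\kappa$ can be evaluated exactly and $F,J$ to any prescribed number of bits in polynomial time. Then the algorithm can be implemented in time polynomial in the input length, $m$, $N$ and $\log(1/\delta)$.*

Applying this to (7) gives the main result.

**Theorem 10.** *Let Assumption 1 hold and let $0<\varepsilon<1$. With $p=0$ and $\delta=\varepsilon/(2M)$, the Descent Algorithm returns an $\varepsilon$-maximal price after*

$$O\big(Nm\log(NM/\varepsilon)\big)$$

*moves. It is deterministic, and its bit complexity is polynomial in the input length and $\log(1/\varepsilon)$.*

*Remark 1.* The proof uses three properties of $x(q)$: it is nondecreasing, it is computable in polynomial time, and it is affine with nonnegative slopes when the default set is fixed. All three persist if a defaulting bank pays only a fixed fraction of its assets and $x(q)$ denotes the greatest clearing vector, computed as in [13]. Any equilibrium $(x,q)$ then has $x\le x(q)$, hence $q\le\Phi(q)$ and $q\le q^*$. Theorem 10 therefore also holds with such bankruptcy costs.

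### 3.3 The Exact Partition

Proposition 4 gives the optimal partition for almost every shock, up to the stated measure, with any number of assets. When $m$ is fixed and demand is piecewise linear and left-continuous, there are no exceptions.

**Theorem 11.** *Suppose that all assets are of type I with left-continuous $Q_a$, and let $\mathcal L$ be the input length. There is an absolute constant $C$ such that the output $q$ of Theorem 10 satisfies $\mathcal D(q)=\mathcal D^*$ whenever $\log_2(1/\varepsilon)\ge\mathcal L^C(n+1)^{Cm}$. Thus, for each fixed $m$, the optimal partition is computable in polynomial time.*

The square-root-sum problem asks whether $\sum_{a=1}^m\sqrt{A_a}\ge A_0$ for given positive integers $A_0,\dots,A_m$. No polynomial-time algorithm for it is known. Removing the restriction on $m$ from Theorem 11 would provide one.

**Proposition 12.** *The square-root-sum problem reduces in polynomial time to deciding whether a given bank is solvent in the maximal equilibrium. This holds even when every price is given by $q_a=(1-S_a)^+$.*

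## 4 The Minimal Equilibrium

In this section we are given a rational $\pi>0$ with $Q_a(c_a\cdot\bar S)\ge2\pi$ for every $a$. Thus prices stay positive even if everything is sold.

The descent cannot simply be reversed, since an upward Newton step can overshoot. Instead, at a current price $p>0$ we build a concave lower bound for $F$ and solve it from above.

For $q\ge p$, let $\hat S(q)$ be the total sales when every basket exhausted at $p$ is still sold in full and all other baskets follow (1). For a type I asset, consider the piece containing $c_a\cdot S(p)$. Let $\lambda_a$ be its left endpoint and $R_a$ the affine formula of $Q_a$ on it, and put $\hat Q_a(z)=R_a(z\vee\lambda_a)$. Define $F^p$ as in (7), using $\hat S$ and $\hat Q_a$ in place of $S$ and $Q_a$.

**Lemma 13.** *Let $0<p<2\cdot\mathbf1$ and $p\le q\le2\cdot\mathbf1$.*

*(i) $F^p(q)\le F(q)$, with equality if $\kappa(q)=\kappa(p)$.*

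*(ii) Each component of $F^p$ is concave on the segment from $p$ to $q$.*

*(iii) If $F(p)\ge p+\tau\mathbf1$ with $\tau>0$, then $F^p-\tau\mathbf1$ is $2N$-regular on $B(p)$. Its residual at $2\cdot\mathbf1$ is at least $\tau\mathbf1$.*

> **Ascent Algorithm**
>
> - **Step 0.** Set $p=\pi\mathbf1$ and $\tau=\pi^2\varepsilon/M$. Fix $\omega=\tau/(N+2)$.
> - **Step 1.** Run the Descent Algorithm on $F^p-\tau\mathbf1$ over $B(p)$ with tolerance $\omega$. Let $q$ be its output.
> - **Step 2.** If $\kappa(q)=\kappa(p)$ for the counter (6), return $q$. Otherwise replace $(p,\tau)$ by $(q,\tau-\omega)$ and go to Step 1.

**Theorem 14.** *Let Assumption 1 and the price floor above hold, and let $0<\varepsilon<1$. The Ascent Algorithm returns an $\varepsilon$-minimal price after at most $N+1$ descents. Its bit complexity is polynomial in the input length, including that of $\pi$, and $\log(1/\varepsilon)$.*

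Under these assumptions, the outputs of Theorems 10 and 14 bracket all equilibria, and each end of the bracket is tight in the sense of Proposition 4.

## 5 Conclusions

Under Assumption 1, the infinite iteration inside the partition algorithm can be replaced by a polynomial-time computation of an $\varepsilon$-maximal price, for any number of illiquid assets. With a positive price floor, the same holds for the minimal equilibrium.

The results do not cover every decreasing demand curve allowed in [6]. In particular, they exclude square-root price impact, and exponential demand for an asset sold inside a mixed basket. Such curves can be approximated by piecewise linear ones, but the number of pieces then grows as a power of $1/\varepsilon$. We leave open whether these cases admit a bound polynomial in both $m$ and $\log(1/\varepsilon)$.

## A Proof of Main Results

### A.1 Proofs for the Results in Section 2

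**Proof of Lemma 2.** The right side of (4) is an $L_1$ contraction in $x$, uniformly in $q$, and is Lipschitz in $q$. Hence $x(q)$ is continuous. The iterates starting from $x=0$ are nondecreasing and concave in $q$, and so is their limit.

Consequently each $e_{ik}$ is nonincreasing and convex in $q$. Since $w_{ik}$ is nondecreasing, $\theta_{ik}$ and $S$ are nonincreasing. Thus $\Phi$ is nondecreasing, with values in $[0,1]^m$. The remaining claims follow from Tarski's theorem on any cube $[0,c]^m$, $c\ge1$, that contains $z$. □

**Proof of Proposition 4.** We first show that extra cash compensates for a fall in prices. If $q,q'\ge0$ and $q'\ge q-\varepsilon\mathbf1$, then

$$x_{\beta^+}(q')\ge x_\beta(q),\qquad \Phi_{\beta^+}(q')\ge\Phi_\beta(q).\tag{8}$$

The first inequality follows from (4), since $\beta_i^++\bar s_i\cdot q'\ge\beta_i+\bar s_i\cdot q$.

For the second, mark quantities at $(\beta^+,q')$ with a prime. For each basket,

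$$e'_{ik}\le e_{ik}-\varepsilon\Gamma+\varepsilon\sum_{k'<k}|h_{ik'}|\le e_{ik}-\varepsilon|h_{ik}|,\qquad w'_{ik}\ge w_{ik}-\varepsilon|h_{ik}|.$$

If $\theta_{ik}<1$, then $\theta_{ik}w_{ik}=e_{ik}^+$. It follows that $\theta_{ik}w'_{ik}\ge e'_{ik}$, which gives $\theta'_{ik}\le\theta_{ik}$. The last inequality is trivial if $\theta_{ik}=1$. Hence $S'\le S$, and (8) follows.

(i) Take $q'=\Phi_\beta(q)$. By (8), $q'\le\Phi_{\beta^+}(q')$, so $q-\varepsilon\mathbf1\le q'\le q^*(\beta^+)$. Also $x_\beta(q)\le x_{\beta^+}(q')\le x^*(\beta^+)$. The lower bounds follow from $q\ge q^*(\beta)$.

(ii) Both $x(q)$ and $\Phi(q)$ are nondecreasing in $\beta$, so $x^*(\beta+t\mathbf1)$ is nondecreasing in $t$. Each bank therefore changes status at no more than one threshold $t_i$. By (i), it can be misclassified only when $t\in[t_i-\varepsilon\Gamma,t_i]$.

(iii) Put $z=\Phi_\beta(q)$, so that $q\ge z-\varepsilon\mathbf1$. Apply (8) to the pairs $(\beta^-,z)$ and $(\beta,q)$. It gives $z\ge\Phi_{\beta^-}(z)$, hence $z\ge q_*(\beta^-)$. It also gives $x_\beta(q)\ge x_{\beta^-}(z)\ge x_*(\beta^-)$. The upper bounds follow from $q\le q_*(\beta)$. □

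### A.2 Proofs for the Results in Section 3

**Proof of Lemma 7.** For a type II asset, drop the index from $\varphi$, $\nu$ and $\gamma$. Since $\varphi'(z)=z^{-1-\nu}$, the function $\varphi$ is increasing and concave, and $\varphi(z)\le z-1$. Moreover,

$$(z\varphi(z))'=1+(1-\nu)\varphi(z)\tag{9}$$

is nondecreasing, and it is at most $2$ on $(0,2]$.

(i) Type I components are nonnegative and nondecreasing by Lemma 2. A type II component is nonnegative because $\varphi(q_a)+\gamma S_a\le M$. It can be written as

$$F_a(q)=\Big[q_a-\frac{q_a\varphi(q_a)+\gamma\bar S_aq_a}{M}\Big]+\frac\gamma M\,q_a\big(\bar S_a-S_a(q)\big).$$

The bracket is nondecreasing by (9) and the choice of $M$. The last term is a product of nonnegative nondecreasing functions. Thus $F$ is nondecreasing.

The contribution of each bank, basket and asset to (6) is nonincreasing in $q$, and $0\le\kappa\le N$. Suppose $q'\le q$ and $\kappa(q')=\kappa(q)$. Then every contribution is constant on the box $[q',q]$. So the default set $\mathcal D$, the status of every basket and the piece of every curve are fixed there.

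Let $\mathcal N$ be the complement of $\mathcal D$. For $z$ in this box,

$$x_{\mathcal N}(z)=\ell_{\mathcal N},\qquad x_{\mathcal D}(z)=\big(\beta_{\mathcal D}+\bar y_{\mathcal D}+(\bar s_i\cdot z)_{i\in\mathcal D}+\ell_{\mathcal N}P_{\mathcal N,\mathcal D}\big)(I-P_{\mathcal D,\mathcal D})^{-1}.\tag{10}$$

The inverse is nonnegative. Hence each $e_{ik}$ is affine with gradient $-f_{ik}$, for some constant vector $f_{ik}\ge0$. Substitution gives a smooth formula for $F$ on the box. Let $J_{ba}$ be the derivative of its $a$th component with respect to the $b$th price. The formula is determined by the statuses at a point, so this defines $J$ throughout $B(0)$.

For an idle or exhausted basket, $\theta_{ik}$ is constant. For an active one,

$$-\nabla\theta_{ik}=\frac{f_{ik}}{w_{ik}}+\frac{e_{ik}}{w_{ik}^2}\,h_{ik},$$

which is nonnegative and nonincreasing on the box. A type I component is a constant minus a nonnegative combination of the $\theta_{ik}$. Its gradient is therefore nonnegative and nonincreasing.

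For a type II asset, the baskets containing it contain nothing else. Hence

$$z_aS_a(z)=\sigma z_a+\sum_{\text{active baskets containing }a}e_{ik}(z),$$

where $\sigma\le\bar S_a$ is the amount held in exhausted baskets. Thus

$$J_{ba}(z)=\mathbf 1_{\{a=b\}}\Big[1-\frac{1+(1-\nu)\varphi(z_a)+\gamma\sigma}{M}\Big]+\frac\gamma M\sum(f_{ik})_b,$$

with the sum over the same baskets. By (9), this too is nonnegative and nonincreasing. Integrating $J$ along the segment from $q'$ to $q$ gives (5).

(ii) The claims are immediate for type I. For type II we have $\varphi(\Phi_a(q))=-\gamma S_a(q)$, so

$$q_a-F_a(q)=\frac{q_a}{M}\big(\varphi(q_a)-\varphi(\Phi_a(q))\big).$$

This proves the statement about signs. If $q_a\ge\Phi_a$, concavity shows that the right side is at least $q_a^{-\nu}(q_a-\Phi_a)/M\ge(q_a-\Phi_a)/(2M)$. If $q_a\le\Phi_a$, use $\Phi_a\le1$ and the bound $\varphi'\ge1$ on $(0,1]$. □

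**Proof of Lemma 8.** Suppose the first claim fails, and let $t$ be the first time at which $q(t)>q^*$ fails. Then $q(t)\ge q^*$, and $q_a(t)=q_a^*$ for some $a$. This gives the contradiction

$$q_a(t)>\Phi_a(q(t))\ge\Phi_a(q^*)=q_a^*.$$

The second claim is symmetric. □

**Proof of Proposition 9.** To cover finite precision, we analyze a slightly more permissive algorithm. In Step 2, the linear program may use any $\tilde J$ with $0\le\tilde J\le J(q)$ and entrywise error at most $\eta/(4m)$. In Step 1, the algorithm must stop if $r(q)\le(3\delta/4)\mathbf1$, and it may stop only if $r(q)\le\delta\mathbf1$.

A *phase* is a maximal sequence of moves that start at the same value of $\kappa$. The reserve $\rho$ is constant during a phase.

*Part 1: the linear program.* Write $J=J(q)$. In an escape step,

$$d(I-J)\le\eta\mathbf1.\tag{11}$$

Also $q-\hat d\notin B(p)$, because some $\hat d_a\ge2$. An escape step therefore ends its phase.

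Otherwise $u<2\cdot\mathbf1$. Optimality then gives $u=\eta\mathbf1+u\tilde J$, since a coordinate with slack could be increased without violating any constraint. Thus $u>0$ and $u(I-J)\ge(\eta/2)\mathbf1$. It follows that $J$ has spectral radius below one. With $G=(I-J)^{-1}=\sum_{k\ge0}J^k$, we obtain

$$\mathbf1\le\mathbf1G\le(2/\eta)u\le(4/\eta)\mathbf1.\tag{12}$$

In particular, the Newton step is defined and nonnegative.

*Part 2: the residual stays positive.* Consider a phase with iterates $q^0,q^1,\ldots$, and suppose that $\rho\ge4\eta$ and $r(q^0)\ge\rho\mathbf1$. We examine its first $H$ moves. Part 3 shows that there are no others.

Assume inductively that $r(q^j)\ge(\rho-j\xi)\mathbf1$, where $j<H$. Let $0\le t\le1$ satisfy $\kappa(q^j-t\hat d)=\kappa(q^j)$. By (5) and $0\le\hat d-d\le\xi\mathbf1$,

$$r(q^j-t\hat d)\ge r(q^j)-t\hat d(I-J)\ge r(q^j)-t\,d(I-J)-\xi\mathbf1.$$

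In a Newton step, $d(I-J)=(r(q^j)-\rho\mathbf1)^+$. The right side is then at least $(\rho-(j+1)\xi)\mathbf1$, which continues the induction. In an escape step, (11) bounds it below by $(\rho-\eta-(j+1)\xi)\mathbf1$. In both cases it is at least $(\rho-2\eta)\mathbf1$.

Suppose the move ends the phase, and put $z=q^j-t_0\hat d$. The counter is constant between $q^j$ and $z$, so the preceding bound applies on that segment. In particular,

$$z=F(z)+r(z)\ge p+2\eta\mathbf1.$$

Every remaining point $z'$ of the move satisfies $z-\eta\mathbf1\le z'\le z$, and hence lies in $B(p)$. Monotonicity of $F$ gives

$$r(z')\ge r(z)-\eta\mathbf1\ge(\rho-3\eta)\mathbf1>0.$$

The next phase therefore starts with a residual at least as large as its reserve.

Each change of phase increases $\kappa$, so there are at most $N$ changes. The reserve thus always satisfies $\rho\ge\delta/2-3N\eta\ge4\eta$. The hypotheses of this part hold in the first phase, and by induction in all phases.

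*Part 3: the length of a phase.* Suppose a phase has more than $H$ moves. Its moves from $q^0,\dots,q^{H-1}$ are then Newton steps without bisection. For these indices write

$$J_j=J(q^j),\quad G_j=(I-J_j)^{-1},\quad v^j=\mathbf1G_j,\quad g^j=(r(q^j)-\rho\mathbf1)^+,\quad d^j=g^jG_j.$$

By (5), $J_j$ is nondecreasing in $j$, and hence so are $G_j$ and $v^j$. Define the weighted error

$$\mu_j=\max_a d^j_a/v^j_a.$$

Since $F\ge0$, we have $g^0\le2\cdot\mathbf1$, so $\mu_0\le2$.

For $j<H-1$, the upper bound in (5) gives

$$\begin{aligned}r(q^{j+1})&\le r(q^j)-\hat d^j+\hat d^jJ_{j+1}\\&\le r(q^j)-g^j+d^j(J_{j+1}-J_j)+\xi\mathbf1J_{j+1}.\end{aligned}$$

Because $r(q^j)-g^j\le\rho\mathbf1$ and $J_{j+1}-J_j\ge0$, it follows that

$$g^{j+1}\le\mu_jv^j(J_{j+1}-J_j)+\xi\mathbf1J_{j+1}.$$

Multiply on the right by $G_{j+1}\ge0$. Using $G_j(J_{j+1}-J_j)G_{j+1}=G_{j+1}-G_j$ and $J_{j+1}G_{j+1}\le G_{j+1}$, we get

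$$d^{j+1}\le\mu_j(v^{j+1}-v^j)+\xi v^{j+1}.$$

Therefore

$$\mu_{j+1}\le\mu_j\max_a\Big(1-\frac{v^j_a}{v^{j+1}_a}\Big)+\xi.\tag{13}$$

The factor multiplying $\mu_j$ is always at most $1$. It is at most $1/2$ unless some coordinate of $v^j$ more than doubles. By (12), such a doubling occurs in at most $m\Lambda$ of the $(m+2)\Lambda$ transitions. Hence

$$\mu_{H-1}\le2\cdot2^{-2\Lambda}+H\xi\le\eta^2/4.$$

Using (12) again, $g^{H-1}\le d^{H-1}\le\eta\mathbf1$. Thus

$$r(q^{H-1})\le(\rho+\eta)\mathbf1\le(3\delta/4)\mathbf1,$$

and the algorithm would have stopped at $q^{H-1}$. This is a contradiction. There are at most $N+1$ phases, which proves (i).

*Part 4: bit complexity.* By (12), $\hat d\le(9/\eta)\mathbf1$, so each bisection takes $O(\Lambda)$ evaluations of $\kappa$. All increments, and hence all iterates, lie on a common dyadic grid with $O(\Lambda+\log(1/\xi))$ bits per coordinate.

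For Step 1, evaluate $r$ within $\delta/8$ and compare the result with $7\delta/8$. The linear program has rational data of polynomial length and is solved exactly in polynomial time.

In a Newton step, (12) bounds the norm of $(I-J)^{-1}$ by $4/\eta$, where matrices act on row vectors with the maximum norm. Polynomially many bits of $r$ and $J$ therefore determine $d$ within $\xi/4$. Adding $\xi/4$ and rounding up to $(\xi/2)\mathbb Z^m$ gives a valid $\hat d$. This proves (ii). □

**Proof of Theorem 10.** By Lemma 7, $F$ is $N$-regular. Since $\Phi\le\mathbf1$, part (ii) of that lemma gives $r(2\cdot\mathbf1)\ge\mathbf1/(2M)\ge\delta\mathbf1$. Proposition 9 therefore applies and gives the bound on the number of moves.

Along the path, $\Phi(q)<q$ by Lemma 7(ii). Lemma 8 then shows that the output satisfies $q>q^*$. It also satisfies $0<q-\Phi(q)\le2M\delta\mathbf1=\varepsilon\mathbf1$.

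At a rational price, $x(q)$, $S(q)$, $\kappa(q)$ and the coefficients in (10) are computed exactly by rational linear algebra. The only other quantities in $F$ and $J$ are the values $\varphi_a(q_a)$. These can be evaluated to any prescribed number of bits in polynomial time [5]. Proposition 9(ii) completes the proof. □

**Proof of Theorem 11.** We first check that $\Phi$ is continuous from above. Let $z^j\downarrow z\ge0$. Then $\theta_{ik}(z^j)\uparrow\theta_{ik}(z)$. This is clear if $w_{ik}(z)>0$. If $w_{ik}(z)=0$, then $\theta_{ik}(z^j)$ is eventually $1$ when $e_{ik}(z)>0$, and is always $0$ otherwise. Left-continuity of the curves now gives $\Phi(z^j)\to\Phi(z)$.

Let $q$ be the output. Let $\mathcal C\subseteq(0,2]^m$ be the set of prices having the same default set, basket statuses and pieces as $q$. Define

$$E=\{t>0:\ z\le\Phi(z)+t\mathbf1\text{ for some }z\in\mathcal C\}.$$

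Then $\varepsilon\in E$.

The default set at $z$ equals $\mathcal D$ exactly when the vector (10) has $x_{\mathcal D}<\ell_{\mathcal D}$ and leaves every bank in $\mathcal N$ able to pay. These conditions are linear in $z$, as are the basket statuses. Each bank has at most one active basket, so $S$ involves at most $n$ denominators, all linear and positive. After clearing them, the conditions $z\in\mathcal C$ and $z\le\Phi(z)+t\mathbf1$ become polynomial inequalities of degree at most $n+1$. Their coefficients can be taken to be integers of $\mathcal L^{O(1)}$ bits.

We use the following case of quantifier elimination [2, Theorem 14.16]. Consider a formula with $m$ existentially quantified real variables and one free variable, built from integer polynomials of degree at most $D\ge2$ and bit size at most $b$. It is equivalent to a quantifier-free formula whose integer polynomials have bit size at most $bD^{O(m)}$.

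If $\inf E>0$, then $\inf E$ is a nonzero root of a nonzero polynomial of this kind. Cauchy's root bound gives

$$\log_2(1/\inf E)\le\mathcal L^{O(1)}(n+1)^{O(m)}.$$

For $C$ large enough, this contradicts $\varepsilon\in E$. Hence $\inf E=0$.

Choose $z^j\in\mathcal C$ with $z^j\le\Phi(z^j)+t_j\mathbf1$ and $t_j\to0$. Passing to a subsequence, assume $z^j\to z$. The vectors $\sup_{k\ge j}z^k$ decrease to $z$. Monotonicity and continuity from above therefore give $z\le\Phi(z)$, so $z\le q^*$.

A bank that is solvent at $q$ is solvent at every $z^j$. By continuity of $x$ it is solvent at $z$, and hence at $q^*$. Thus $\mathcal D^*\subseteq\mathcal D(q)$. The reverse inclusion follows from $q\ge q^*$. □

**Proof of Proposition 12.** Let $W=1+\max_{a\ge1}A_a$. No bank has external income or liquid securities.

- Bank $0$ holds the basket $\tfrac12\mathbf1$. It owes $m$ outside and $m$ to bank $m+1$.
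- For $1\le a\le m$, bank $a$ holds one unit of asset $a$ and owes $b_a=(1-A_a/W^2)/16>0$ outside.
- Bank $m+1$ holds no securities and owes $(m+A_0/W)/16$ outside.

Bank $0$ sells everything in every equilibrium. The price equations therefore separate:

$$q_a=\big(\tfrac12-(1\wedge b_a/q_a)\big)^+.$$

Their positive solutions are the roots of $q_a^2-q_a/2+b_a=0$. Hence $q_a^*=(1+\sqrt{A_a}/W)/4$. Bank $m+1$ receives

$$|q^*|/4=\Big(m+\sum_{a=1}^m\sqrt{A_a}/W\Big)/16.$$

It is solvent exactly when $\sum_{a=1}^m\sqrt{A_a}\ge A_0$. □

### A.3 Proofs for the Results in Section 4

**Proof of Lemma 13.** For $q\ge p$, the vector $\hat S(q)$ is nonincreasing in $q$, and $S(q)\le\hat S(q)\le S(p)$.

(i) We claim that $\hat Q_a(z)\le Q_a(z)$ for $0\le z\le c_a\cdot S(p)$. Equality holds on the chosen piece. To its left, monotonicity gives $Q_a(z)\ge R_a(\lambda_a)=\hat Q_a(z)$. Together with $\hat S\ge S$, this proves $F^p\le F$ for both types of asset.

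If $\kappa(q)=\kappa(p)$, the exhausted baskets and the pieces are the same at both prices. Then $\hat S(q)=S(q)$ and $F^p(q)=F(q)$.

(ii) A basket that is not exhausted at $p$ has $\theta_{ik}=e_{ik}^+/w_{ik}$ along the whole segment. As functions of the segment parameter, $e_{ik}^+$ and $1/w_{ik}$ are nonnegative, nonincreasing and convex. Their product is therefore convex, and so is each component of $\hat S$. Since $\hat Q_a$ is concave and nonincreasing, every type I component of $F^p$ is concave.

For type II, $z_a\hat S_a(z)$ is a linear function plus a sum of terms $e_{ik}^+(z)$, and is thus convex. By (9), $z_a\varphi_a(z_a)$ is also convex. Hence $F^p_a$ is concave.

(iii) The map $F^p$ is nondecreasing by the argument in Lemma 7. Thus $F^p(q)-\tau\mathbf1\ge F(p)-\tau\mathbf1\ge p$. Use the counter

$$\kappa(q)+\#\{a\text{ of type I}:c_a\cdot\hat S(q)>\lambda_a\}.$$

It is nonincreasing and at most $2N$. On a box where it is constant, $\hat S$ is a constant plus terms $(e_{ik}/w_{ik})h_{ik}$ from active baskets, and each $\hat Q_a$ follows one nonincreasing affine formula. These are the forms differentiated in Lemma 7, so (5) holds.

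Finally, $F^p(2\cdot\mathbf1)\le F(2\cdot\mathbf1)\le2\cdot\mathbf1$, which gives the bound on the residual. □

**Proof of Theorem 14.** We show that every round starts with

$$\pi\mathbf1\le p<q_*,\qquad F(p)\ge p+\tau\mathbf1.\tag{14}$$

Since $\Phi\ge2\pi\mathbf1$, we have $q_*\ge2\pi\mathbf1$. Lemma 7(ii) gives $F(\pi\mathbf1)-\pi\mathbf1\ge(\pi^2/M)\mathbf1$. Thus (14) holds initially.

Suppose it holds at the start of one of the first $N+1$ rounds, so that $\tau\ge2\omega$. By Lemma 13(iii) and Proposition 9, the descent returns $q>p$ with

$$(\tau-\omega)\mathbf1\le F^p(q)-q<\tau\mathbf1.\tag{15}$$

By Lemma 13(i) and (ii), every $z$ on the segment from $p$ to $q$ satisfies

$$F(z)-z\ge F^p(z)-z\ge(\tau-\omega)\mathbf1>0.$$

Lemmas 7(ii) and 8 then give $q<q_*$. So (14) holds in the next round, if there is one.

Every round that does not stop lowers $\kappa(p)$. The algorithm therefore stops within $N+1$ rounds. In the last round $F^p(q)=F(q)$, so (15) and Lemma 7(ii) give

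$$0<\Phi(q)-q\le(M/\pi)\,\tau\mathbf1\le\varepsilon\mathbf1.$$

Thus $q$ is $\varepsilon$-minimal.

Each descent starts at $2\cdot\mathbf1$ with the same tolerance, so bit lengths do not accumulate across rounds. The map $F^p$, its matrices and its counter are evaluated as in the proof of Theorem 10. Proposition 9(ii) gives the running time. □
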